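# Duality by Monotone Scaling for Unbalanced Measures on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy partial transport (EPT) compares measures that may have different total mass. Its dual formula on a graph is the main theorem of Le, Nguyen and Fukumizu (2023), and it is the starting point of their unbalanced Sobolev transport. Their proof needs (i) an auxiliary balanced problem, (ii) Kantorovich duality for that problem, and (iii) a case analysis of a dual maximizer. We give a one-page proof that needs none of (i)–(iii). A monotone iteration, known from finite matching markets, produces a transport plan together with a pair of potentials, and the inequality $1+\log t\le t$ bounds their duality gap. The only other tools are Fubini's theorem, dominated convergence and uniform continuity. The proof holds on every compact metric space, and the weights may be discontinuous and unbounded.

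## 1 INTRODUCTION

Optimal transport (OT) compares two measures of equal mass through the cheapest way of moving one onto the other. When the masses differ, one may move only a part of them (Caffarelli and McCann, 2010) or penalize the errors in the marginals (Liero et al., 2018; Chizat et al., 2018). The *entropy partial transport* (EPT) of Le and Nguyen (2021) combines these ideas on a tree. Le et al. (2023, Theorem 3.1) proved its dual formula on a *graph*, and then relaxed the dual constraints to define the *unbalanced Sobolev transport* (UST).

The difficult part of such a formula is to find a plan and a pair of potentials whose values nearly agree. Le et al. (2023) import this step from balanced OT. The short proofs for balanced OT rest in turn on the Hahn–Banach theorem (Edwards, 2010) or the Fenchel–Moreau theorem (Savaré and Sodini, 2022).

The unbalanced problem is in fact the easier one to treat directly. Because mass may be left behind, it has scaling equations that a bounded monotone iteration solves. Galichon et al. (2015) used this observation for finite assignment problems, and we build on their construction. Our contributions are two-fold:

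- we prove the dual formula for EPT *without any separation, minimax or linear programming theorem*, and without the existence of an optimizer or the extraction of a subsequence;
- we give a short estimate that turns the scaling potentials into *everywhere feasible* ones for arbitrary measures and Borel weights, with an explicit bound on the duality gap.

We fix the notation in §2. In §3 we state the dual formulas and compare our argument with earlier ones. We recall the closed form of UST in §4 and conclude in §5. The proofs are in Appendix §A, where §A.1 and §A.2 make up the whole proof of the main theorem. Appendix §B contains two extensions.

## 2 PRELIMINARIES

Let $\mathbb G$ be a finite connected graph with positive edge lengths, regarded as the set of all points on its edges. Let $d_{\mathbb G}$ be its shortest-path metric. Outside §4 we use only that $(\mathbb G,d_{\mathbb G})$ is a nonempty compact metric space.

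We write $\mathcal M(X)$ for the finite nonnegative Borel measures on $X$. For $\mu,\nu\in\mathcal M(\mathbb G)$, the set of partial plans is
$$
\Pi_\le(\mu,\nu)\triangleq\{\gamma\in\mathcal M(\mathbb G\times\mathbb G):\ \gamma_1\le\mu,\ \gamma_2\le\nu\},
$$
where $\gamma_1,\gamma_2$ are the marginals of $\gamma$.

Fix constants $b,\lambda\ge0$ and a continuous cost $c:\mathbb G\times\mathbb G\to\mathbb R$ with $c(x,x)=0$. Put
$$
k(x,y)\triangleq b\,[c(x,y)-\lambda].
$$
Then $k$ is uniformly continuous and $k(y,y)\le0$.

The weights $w_1,w_2:\mathbb G\to[0,\infty)$ are Borel functions. The objective of Le et al. (2023) contains $\int w_1\,d\mu$ and $\int w_2\,d\nu$ as separate terms, so we take these integrals to be finite. Appendix §B.1 removes this convention.

Inequalities between functions are meant at every point.

## 3 DUALITY FOR ENTROPY PARTIAL TRANSPORT

The EPT problem is $\mathrm{ET}_{c,\lambda}(\mu,\nu)\triangleq\inf_{\gamma\in\Pi_\le(\mu,\nu)}\mathcal C(\gamma)$, where
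$$
\mathcal C(\gamma)\triangleq\int w_1\,d(\mu-\gamma_1)+\int w_2\,d(\nu-\gamma_2)+\int k\,d\gamma. \tag{1}
$$
A *pair of potentials* consists of real Borel functions $u,v$ that are integrable for $\mu,\nu$ respectively. Its value is
$$
\mathcal D(u,v)\triangleq\int u\,d\mu+\int v\,d\nu .
$$

**Theorem 3.1 (Dual formula for general cost; Le et al., 2023).** *For all $\mu,\nu\in\mathcal M(\mathbb G)$,*
$$
\mathrm{ET}_{c,\lambda}(\mu,\nu)=\sup_{(u,v)\in\mathbb K}\mathcal D(u,v),
$$
*where $\mathbb K$ is the set of pairs of potentials satisfying*
$$
u\le w_1,\qquad \inf_{x\in\mathbb G}[k(x,y)-w_1(x)]\le v(y)\le w_2(y),\qquad u(x)+v(y)\le k(x,y).
$$

The idea is as follows. The gap $\mathcal C(\gamma)-\mathcal D(u,v)$ is a sum of three integrals, each pairing the slack $s$ of a dual constraint with a nonnegative measure. We arrange that each of these measures has density $e^{-s/\varepsilon}$. Since $se^{-s/\varepsilon}\le\varepsilon$, the gap is then small. The next lemma makes this arrangement possible.

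**Lemma 3.2 (Monotone scaling).** *Let $Q:\mathbb G\times\mathbb G\to(0,\infty)$ be bounded and Borel. There are Borel functions $A,B:\mathbb G\to(0,1]$, bounded away from zero, such that $\rho(x,y)\triangleq A(x)Q(x,y)B(y)$ satisfies*
$$
\int\rho(x,y)\,\nu(dy)=1-A(x),\qquad \int\rho(x,y)\,\mu(dx)=1-B(y) \tag{2}
$$
*for every $x$ and every $y$ respectively.*

For the graph metric, a single function can replace the pair of potentials.

**Corollary 3.3 (Dual formula for graph metric; Le et al., 2023).** *If $w_1,w_2$ are $b$-Lipschitz, then*
$$
\mathrm{ET}_{d_{\mathbb G},\lambda}(\mu,\nu)=\sup_{f\in\mathbb U}\int f\,d(\mu-\nu)-\frac{b\lambda}{2}\,[\mu(\mathbb G)+\nu(\mathbb G)],
$$
*where $\mathbb U$ is the set of $b$-Lipschitz functions $f$ with $-w_2-\frac{b\lambda}2\le f\le w_1+\frac{b\lambda}2$.*

**Related work.** Theorem 3.1 and its corollary are known. We now describe what our proof borrows and what it removes.

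**• Relation with finite matching (Galichon et al., 2015).** This is the closest work. For finite populations, their Theorem 1 solves the scaling equations by a monotone iteration. Their Theorem 2 takes exponential densities and extracts a zero-temperature limit, which includes duality for the finite assignment problem. Lemma 3.2 is their iteration with integrals in place of sums, and our choice of $Q$ follows theirs. Systems of the form (2) also occur in the matching models of Dagsvik (2000) and Menzel (2015).

In the finite argument, feasibility of the potentials comes from the bound $\rho_{ij}\le1$ on every entry. For general measures only integrals of $\rho$ are bounded, so that argument is unavailable. Our addition is estimate (6), which needs only finitely many row integrals. Combined with the gap bound (4), it also removes the need for a limiting plan or limiting potentials.

**• Relation with the reduction to balanced OT (Le and Nguyen, 2021; Le et al., 2023).** These proofs adjoin a point to the space, establish a bijection between partial and full plans, and show that the two optimal values agree. They then cite Caffarelli and McCann (2010, Corollary 2.6), take a dual maximizer, and normalize it in two cases. None of these steps occurs here.

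**• Relation with convex duality (Edwards, 2010; Savaré and Sodini, 2022).** These arguments are brief once infinite-dimensional separation and the duality between measures and continuous functions are granted. They treat balanced problems with lower semicontinuous costs, so Theorem 3.1 still requires an adaptation to partial plans and Borel weights. A proof by discretization relies instead on linear programming duality. In our proof, the convergence of a bounded monotone sequence takes the place of these theorems.

**• Relation with regularization (Korman et al., 2015; Nutz and Wiesel, 2022).** Reaching a duality theorem through a smoothed problem is an established idea. Korman et al. use a quadratic penalty for capacity-constrained OT. Nutz and Wiesel start from the existence theory for balanced Schrödinger potentials and prove compactness as $\varepsilon\to0$. They too deduce feasibility from an integral bound on the density, but for the limiting potentials. We need neither that existence theory nor compactness of the potentials.

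## 4 UNBALANCED SOBOLEV TRANSPORT

UST arises from Corollary 3.3 by changing the set of test functions. For completeness we recall its closed form. The argument is that of Le et al. (2022, 2023), and we claim no improvement on it.

As in those papers, fix a root $z_0$ joined to each $x$ by a unique shortest path $[z_0,x]$, and put $\Lambda(y)\triangleq\{x:y\in[z_0,x]\}$. Let $\omega\in\mathcal M(\mathbb G)$, let $p,p'\in[1,\infty]$ be conjugate, and let $0\le\alpha\le\frac12[b\lambda+w_1(z_0)+w_2(z_0)]$. Set $\theta_i\triangleq w_i(z_0)+\frac{b\lambda}2-\alpha$. Then $\mathrm{US}^\alpha_p(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over the functions
$$
f(x)=s+\int_{[z_0,x]}h\,d\omega,\qquad -\theta_2\le s\le\theta_1,\qquad\|h\|_{L^{p'}(\omega)}\le b .
$$

**Proposition 4.1 (Closed form; Le et al., 2023).** *Let $g(y)\triangleq\mu(\Lambda(y))-\nu(\Lambda(y))$. Then*
$$
\mathrm{US}^\alpha_p(\mu,\nu)=b\,\|g\|_{L^p(\omega)}+\Theta\,|\mu(\mathbb G)-\nu(\mathbb G)|,
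$$
*where $\Theta=\theta_1$ if $\mu(\mathbb G)\ge\nu(\mathbb G)$, and $\Theta=\theta_2$ otherwise.*

## 5 CONCLUSION

We proved the dual formula for EPT by constructing a nearly optimal plan and nearly optimal potentials from one monotone iteration. Kantorovich duality for continuous costs on a compact space becomes a consequence of the argument (§B.2). The construction is meant as a proof, and we make no claim about its speed as an algorithm.

## A DETAILED PROOFS

### A.1 Proof of Lemma 3.2

Start from $B_0=0$ and define Borel functions with values in $[0,1]$ by
$$
A_n(x)\triangleq\frac1{1+\int Q(x,y)B_n(y)\,\nu(dy)},\qquad
B_{n+1}(y)\triangleq\frac1{1+\int Q(x,y)A_n(x)\,\mu(dx)} .
$$
Both rules reverse order, and $B_0\le B_1$. By induction, $B_n$ increases and $A_n$ decreases. By dominated convergence, the pointwise limits $A,B$ satisfy the same two equations at every point. The denominators are bounded, so $A,B$ are bounded away from zero. Clearing the denominators gives (2). ∎

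### A.2 Proof of Theorem 3.1

For every $\gamma\in\Pi_\le(\mu,\nu)$ and every pair of potentials,
$$
\mathcal C(\gamma)-\mathcal D(u,v)=\int(w_1-u)\,d(\mu-\gamma_1)+\int(w_2-v)\,d(\nu-\gamma_2)+\int[k(x,y)-u(x)-v(y)]\,d\gamma. \tag{3}
$$
For $(u,v)\in\mathbb K$ all three terms are nonnegative. Hence $\mathrm{ET}_{c,\lambda}(\mu,\nu)\ge\sup_{\mathbb K}\mathcal D$. We prove the reverse inequality in two steps.

**• (i) A plan and potentials with a small gap.** Let $\varepsilon>0$ and $\bar w_i\triangleq\min\{w_i,1/\varepsilon\}$. Apply Lemma 3.2 to
$$
Q(x,y)=\exp\frac{\bar w_1(x)+\bar w_2(y)-k(x,y)}{\varepsilon},
$$
and set
$$
\gamma\triangleq\rho\cdot(\mu\otimes\nu),\qquad u\triangleq\bar w_1+\varepsilon\log A,\qquad v\triangleq\bar w_2+\varepsilon\log B .
$$
The functions $u,v$ are bounded, and
$$
u\le w_1,\qquad v\le w_2,\qquad u(x)+v(y)-k(x,y)=\varepsilon\log\rho(x,y).
$$
By (2), $\mu-\gamma_1=A\mu$ and $\nu-\gamma_2=B\nu$, so $\gamma\in\Pi_\le(\mu,\nu)$. Substitute these relations into (3). Using $A,B\le1$, and $-t\log t\le1$ for $t=A,B,\rho$, we get
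$$
\mathcal C(\gamma)-\mathcal D(u,v)\le r_\varepsilon\triangleq\int(w_1-\bar w_1)\,d\mu+\int(w_2-\bar w_2)\,d\nu+\varepsilon\,[\mu(\mathbb G)+\nu(\mathbb G)+\mu(\mathbb G)\nu(\mathbb G)]. \tag{4}
$$
By dominated convergence, $r_\varepsilon\to0$ as $\varepsilon\to0$.

**• (ii) Making the potentials feasible.** Replace $v$ by the usual cost transform of $u$, capped at $w_2$:
$$
\tilde v(y)\triangleq\min\Big\{w_2(y),\ \inf_x\,[k(x,y)-u(x)]\Big\}.
$$
The infimum is continuous in $y$, since $k$ is uniformly continuous and $u$ is bounded. So $\tilde v$ is bounded and Borel. Both entries of the minimum are at least $\inf_x[k(x,y)-w_1(x)]$: the first because $k(y,y)-w_1(y)\le0\le w_2(y)$, and the second because $u\le w_1$. Thus $(u,\tilde v)\in\mathbb K$.

Let $\delta>0$. Cover $\mathbb G$ by nonempty sets $E_1,\dots,E_N$, chosen independently of $\varepsilon$, such that $|k(x,y)-k(x',y)|\le\delta$ whenever $x,x'\in E_j$ and $y\in\mathbb G$. Pick $x_j\in E_j$ with $u\le u(x_j)+\varepsilon$ on $E_j$. For $x\in E_j$ and every $y$, the inequality $1+\log t\le t$ gives
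$$
u(x)+v(y)-k(x,y)\le\delta+\varepsilon+\varepsilon\log\rho(x_j,y)\le\delta+\varepsilon\rho(x_j,y). \tag{5}
$$
Together with $v\le w_2$, this yields $v-\tilde v\le\delta+\varepsilon\sum_{j}\rho(x_j,\cdot)$. By (2), each $\rho(x_j,\cdot)$ has $\nu$-integral at most $1$. Therefore
$$
\int(v-\tilde v)\,d\nu\le\delta\,\nu(\mathbb G)+\varepsilon N. \tag{6}
$$

Adding (4) and (6), we obtain
$$
\mathrm{ET}_{c,\lambda}(\mu,\nu)-\sup_{\mathbb K}\mathcal D\ \le\ \mathcal C(\gamma)-\mathcal D(u,\tilde v)\ \le\ r_\varepsilon+\varepsilon N+\delta\,\nu(\mathbb G).
$$
Let $\varepsilon\to0$, and then $\delta\to0$. ∎

**Remark A.1.** The proof shows that bounded potentials suffice. If the weights are continuous, then so are $Q$, $A=(1+\int QB\,d\nu)^{-1}$, $u$ and $\tilde v$. In that case continuous potentials suffice.

### A.3 Proof of Corollary 3.3

We use the standard transform argument, as do Le et al. (2023). Put $\kappa\triangleq b\lambda/2$. Since $w_i$ is $b$-Lipschitz,
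$$
\inf_y\,[b\,d_{\mathbb G}(x,y)-w_i(y)]=-w_i(x). \tag{7}
$$
So the lower constraint in $\mathbb K$ reads $v\ge-w_1-2\kappa$. Hence every $f\in\mathbb U$ gives a pair $(f-\kappa,-f-\kappa)\in\mathbb K$, whose value is $\int f\,d(\mu-\nu)-\kappa[\mu(\mathbb G)+\nu(\mathbb G)]$.

Conversely, given $(u,v)\in\mathbb K$, set $f(x)\triangleq\inf_y[b\,d_{\mathbb G}(x,y)-v(y)]-\kappa$. The constraints and the choice $y=x$ give
$$
u+\kappa\le f\le-v-\kappa\le w_1+\kappa .
$$
Also $f\ge-w_2-\kappa$, by $v\le w_2$ and (7). As a finite-valued infimum of $b$-Lipschitz functions, $f$ is $b$-Lipschitz. Thus $f\in\mathbb U$, and $(f-\kappa,-f-\kappa)$ dominates $(u,v)$. The corollary now follows from Theorem 3.1. ∎

### A.4 Proof of Proposition 4.1

The relation $y\in[z_0,x]$ means $d_{\mathbb G}(z_0,y)+d_{\mathbb G}(y,x)=d_{\mathbb G}(z_0,x)$, so it defines a closed set. Since $h\in L^1(\omega)$, Fubini's theorem gives
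$$
\int f\,d(\mu-\nu)=s\,[\mu(\mathbb G)-\nu(\mathbb G)]+\int hg\,d\omega .
$$
The variables $s$ and $h$ range independently. The first term is largest at an endpoint of $[-\theta_2,\theta_1]$, where it equals $\Theta|\mu(\mathbb G)-\nu(\mathbb G)|$. The supremum of the second is $b\|g\|_{L^p(\omega)}$, by Hölder's inequality and its sharpness. ∎

## B FURTHER RESULTS

Neither result below is used in Appendix §A.

### B.1 Nonintegrable Weights

Written as in (1), the objective has a value in $(-\infty,\infty]$ for arbitrary Borel weights $w_i:\mathbb G\to[0,\infty)$. Theorem 3.1 remains true in this setting.

Let $S\triangleq\sup_{\mathbb K}\mathcal D$. Identity (3) still gives $S\le\mathrm{ET}_{c,\lambda}(\mu,\nu)$, so we may assume $S<\infty$. Let $\mathcal C_n$ and $\mathbb K_n$ correspond to the weights $\min\{w_i,n\}$. Since $\mathbb K_n\subset\mathbb K$, Theorem 3.1 gives partial plans $\gamma^n$ with $\mathcal C_n(\gamma^n)\le S+1/n$. Measures of bounded mass on a compact metric space have a weakly convergent subsequence. Its limit $\gamma$ lies in $\Pi_\le(\mu,\nu)$.

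Each $\mathcal C_m$ is weakly continuous on $\Pi_\le(\mu,\nu)$. Indeed, approximating its two weights by continuous functions in $L^1(\mu)$ and $L^1(\nu)$ approximates $\mathcal C_m$ uniformly on that set. Since $\mathcal C_m\le\mathcal C_n$ for $n\ge m$, we get $\mathcal C_m(\gamma)\le S$ for all $m$. Monotone convergence gives $\mathcal C(\gamma)\le S$. ∎

### B.2 The Balanced Case

Let $\mu(\mathbb G)=\nu(\mathbb G)$, and let $k$ be any continuous function on $\mathbb G\times\mathbb G$. We deduce Kantorovich duality:
$$
\inf_{\gamma_1=\mu,\ \gamma_2=\nu}\int k\,d\gamma=\sup_{u(x)+v(y)\le k(x,y)}\mathcal D(u,v).
$$
The inequality $\ge$ follows by integrating the constraint.

For the converse, subtract a constant so that $k\le0$, which shifts both sides equally. Take $w_1=w_2=0$. The proof in §A.2 applies, since it uses only that $k$ is continuous and $k(y,y)\le0$. A partial plan $\gamma$ with untransported mass $m>0$ extends to the full plan
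$$
\gamma+m^{-1}(\mu-\gamma_1)\otimes(\nu-\gamma_2),
$$
whose cost is no larger. So the left side is at most $\inf_{\Pi_\le}\mathcal C=\sup_{\mathbb K}\mathcal D$, which is at most the right side. ∎
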